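# Exactly Solving Smoothed Repeated Binary Programs with Varying Constraint Matrices by Storing Solutions of Similar Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Many planning systems solve one integer linear programming (ILP) problem again and again with slightly different data. We ask how many instances must be solved before the exact optimum of the next one is, with high probability, among the stored solutions. The objective, the constraint matrix and the right-hand side may all vary.

Our model is smoothed. There are $n$ binary variables and arbitrary fixed side constraints. Every coefficient of these variables in the objective and in $m$ inequality constraints is perturbed once by Gaussian noise. Each repetition then adds an independent variation of size $\rho$ relative to that noise.

For pure binary problems, $\mathrm{poly}(n)\exp(\tilde O(\rho^{1/2})n)$ solved instances suffice under any distribution of variations obeying a spectral bound. Under Gaussian variations, $\mathrm{poly}(n)\exp(\tilde O(\rho^{2/3})n)$ suffice. Here $\tilde O$ hides powers of $\ln(e(m+n)/(\rho n))$. Both powers of $\rho$ are optimal in this model among methods that fix their candidate solutions in advance. With continuous variables and $m\le n$, we obtain the power $2/5$ under the spectral bound. Columnwise similarity alone can require $2^{n-o(n)}$ candidates.

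**Keywords:** Combinatorial optimization, repeated integer programs, smoothed analysis, sample complexity, active constraints

## 1. Introduction

Scheduling, routing and control applications often produce a stream of ILP problems that have the same variables and nearly the same coefficients. Banerjee and Roy (2015) call these *repeated* ILP problems and propose learning from similar problems solved offline. They single out variation in the constraint matrix as a case that parametric methods rarely handle. Their method rests on the observation that similar linear programming (LP) problems have similar solutions and active constraints. Their performance bounds concern the LP relaxations.

The underlying question concerns the integer problems. Does similarity make the exact integer optimum predictable from past solutions? There are reasons to doubt it. A small change in one row can make the optimum infeasible, and its replacement may differ in half of the variables. The data also vary in about $mn$ dimensions, so a fine covering of the similar problems can be far larger than the set of all $2^n$ binary vectors.

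We show that the answer is nevertheless positive in a smoothed model. An adversary chooses the problem. Gaussian noise of standard deviation $\sigma$ is added once to the coefficients of the binary variables in the objective and in $m$ inequality constraints. Each repetition adds a fresh variation, independent of this noise. The algorithm stores the optimal solutions of $N$ training problems and returns the best stored solution that is feasible for the test problem.

The table gives $\ln N$ for a fixed success probability, omitting $O(\ln n)$ terms and logarithmic factors. The lower bounds are worst-case examples with $m\le n$, for fixed $\rho$ and large $n$.

| Problem | Variation | Sufficient | Necessary |
|---|---|---|---|
| Pure binary, any $m$ | Any distribution changing the vector of row values by at most $\rho\sigma n$ in Euclidean norm | $\rho^{1/2}n$ | $\rho^{1/2}n$ |
| Pure binary, any $m$ | Independent Gaussians of standard deviation $\rho\sigma$ on all coefficients | $\rho^{2/3}n$ | $\rho^{2/3}n$ |
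| Mixed binary, $m\le n$ | As in the first row | $\rho^{2/5}n$ | $\rho^{1/2}n$ |

No assumption is made on the integrality gap, the conditioning, or the side constraints. In particular, for pure problems with $m=O(n)$, the exponential rate of the online running time tends to zero with $\rho$. Without training, the same class needs time $2^{(1-o(1))n}$ under the randomized strong exponential time hypothesis, because the side constraints can express any satisfiability problem.

The main ingredient is a structural theorem about a single smoothed binary program. Few points are both nearly feasible and nearly as good as the optimum, and the bound depends only logarithmically on the number of constraints. Apart from very sparse points, each such point also has few nearly active constraints.

These results are asymptotic, and their constants are large. The library remains exponential for fixed $\rho$, and it supplies no certificate of optimality.

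## 2. Related Work

The closest earlier work falls into four groups.

**Learning from solved problems:** Misra et al. (2022) collect optimal active sets from sampled problems, and Bertsimas and Stellato (2021) collect optimal integer assignments together with active constraints. Both control the probability that a new problem needs an unseen answer. Such guarantees are useful when few answers carry most of the probability. We use the same kind of library and bound the number of answers needed.

**Reoptimization and precomputed policies:** Guyard et al. (2026) build exact decision trees for ILP problems with a fixed feasible set and varying costs. Ye and Bennouna (2026) restrict problems with varying costs to a subspace containing the relevant solutions. Deza et al. (2026) allow all the data to change and reuse a branch-and-bound tree to obtain dual bounds.

**Smoothed stability:** Extending the isolation lemma of Mulmuley et al. (1987), Beier and Vöcking (2006) bound the winner, loser and feasibility gaps of a perturbed binary program. Röglin and Vöcking (2007) treat general integers, and Friedlander (2026) studies the stability radius under cost changes. These results show that the optimum usually stays unchanged under inverse polynomial variations. We also cover variations of constant relative size, under which it may change at almost every repetition.

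**Counting candidate solutions:** When only the right-hand side varies, an optimum can be found among the Pareto optimal solutions. Their expected number in the smoothed model is at most $n^{2m}$ times a factor depending on $m$ and the noise (Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). Building on Dey et al. (2023), Borst et al. (2023) bound branch-and-bound trees by $n^{O(m)}e^{2\sqrt{2n\Gamma}}$ with good probability, for independent logconcave columns with identity covariance and integrality gap at most $\Gamma$. Their square root is the closest precedent for ours. All these bounds exceed $2^n$ well before $m$ is proportional to $n$.

To our knowledge, no earlier result bounds the library below $2^{(1-o(1))n}$ when a dense matrix with linearly many rows varies by a small constant relative amount. Our proof uses two standard devices, translation of Gaussian measure and double counting with a one-to-many map. The new steps are a rank-one translation that repairs one solution without helping distant competitors, and a choice of scale at which the repair can be inverted cheaply.

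## 3. Library Algorithm

For a binary vector $x$, let $|x|$ be its number of ones, called its weight. We identify binary vectors with their supports. Vector norms are Euclidean and matrix norms are spectral. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, coordinatewise for vectors. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.1 Smoothed Repeated Problems

Let $n\ge2$ and $m\ge1$. Fix a compact set $X\subseteq\{0,1\}^n\times\mathbb R^{n'}$ and continuous functions $f_0,\dots,f_m$ on $X$. The set $X$ represents the side constraints, which are never perturbed and may include equations. Let $G$ be an $(m+1)\times n$ matrix of independent standard Gaussians, with rows $g_0^T,\dots,g_m^T$.

**Definition 1** *A repeated problem is generated by drawing $G$ once. For each repetition, a continuous map $\Delta:X\to\mathbb R^{m+1}$ is drawn from a fixed distribution, independently of $G$ and of the other repetitions. The resulting instance is*

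$$
\min\ F_0(x,y)\quad\text{s. t.}\quad F_j(x,y)\le0\ \ (1\le j\le m),\qquad (x,y)\in X,
\tag{1}
$$

*where $F_j(x,y)=f_j(x,y)+\sigma g_j^Tx+\Delta_j(x,y)$. The problem is pure if $n'=0$.*

Affine $f_j$ and $\Delta_j$ give the usual linear rows. Auxiliary variables that are determined by $x$ can be absorbed into the $f_j$, so problems with only such variables count as pure.

For an instance $P$, let $z^*(P)$ be its optimal value, with $z^*(P)=+\infty$ if it is infeasible. If it is feasible, let $x^*(P)$ be the lexicographically first optimal binary vector. The *slack* of constraint $j$ is $u_j=-F_j$, and $u=(u_1,\dots,u_m)$.

### 3.2 Similar Problems

**Definition 2** *Let $0<\rho\le1$. The variation is $\rho$-bounded if, almost surely, $\|\Delta(x,y)\|\le\rho\sigma n$ throughout $X$. For a pure problem, it is $\rho$-Gaussian if $\Delta(x)=\rho\sigma(Ex-b)$, where the matrix $E$ and the vector $b$ have independent standard Gaussian entries.*

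In a pure linear problem, the variation is $\rho$-bounded if the matrix, including its objective row, changes by at most $\rho\sigma\sqrt n/2$ in spectral norm and the right-hand side changes by at most $\rho\sigma n/2$. Its entries may be arbitrarily correlated. For comparison, $\|\sigma G\|$ is of order $\sigma\sqrt n$ when $m=O(n)$.

### 3.3 Overall Algorithms

**Learning.** Draw $N$ instances and solve them exactly. Store $x^*(P)$ for each feasible instance $P$.

**Inference.** Evaluate every stored vector in the test instance, optimizing over $y$ if there are continuous variables. Return the best feasible solution found, if any.

Inference takes $N$ evaluations for a pure problem and $N$ LP solves for a mixed linear problem. It never returns an infeasible solution. We say that it *fails* if the test instance is feasible and no optimal solution is returned. Failure probabilities are taken over $G$, the training instances and the test instance.

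## 4. Theoretical Results

The performance guarantee is Theorem 10. Lemma 4 shows that a nearly feasible, nearly optimal point can be approximately recovered from a translated matrix. This gives a first counting bound in Lemma 5. Lemmas 6 and 7 refine the count by tracking nearly active constraints, and yield the structural result, Theorem 8. Lemma 9 converts counts into training set sizes.

We scale so that $\sigma=1$. We use the following standard facts; for the first two, see Davidson and Szarek (2001).

- A $q\times n$ standard Gaussian matrix has norm greater than $\sqrt q+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- For real $0<d\le n$, we have $\sum_{a\le d}\binom na\le(en/d)^d$.

### 4.1 Relations between Contenders and Optimal Solutions

In Sections 4.1 and 4.2, the variation is fixed and absorbed into the $f_j$. Thus only $G$ is random. Fix an integer $K$ and a real number $\ell$ satisfying

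$$
\ln(5n)\le K\le n,\qquad \ell\ge\ln\frac{e(m+n)}K .
\tag{2}
$$

In particular, $\ell\ge1$.

**Definition 3** *For $R>0$, a binary vector $x$ is an $R$-contender if some $(x,y)\in X$ satisfies*

$$
F_0(x,y)\le z^*+R\qquad\text{and}\qquad\|u(x,y)^-\|\le R .
$$

*We call $(x,y)$ a witness.*

A contender need not be feasible, and its objective value may be far below $z^*$. The definition also applies to infeasible instances.

Given a weight $w\ge1$ and a real $d>0$, associate with each $x$ of weight $w$ the vector

$$
h_x=\frac{\mathbf 1-x}{d}-\frac xw,\qquad\text{so that}\qquad\|h_x\|^2\le\frac n{d^2}+\frac1w .
\tag{3}
$$

**Lemma 4** *Fix $w$ and $d$. Every matrix $G'$ determines a set $B(G')$ of at most $\big(\sum_{a<d}\binom na\big)^2$ binary vectors with the following property. Suppose that $(x,y)$ witnesses an $R$-contender of weight $w$ for $G$. Let $v\in\mathbb R^{m+1}$ be nonnegative, with $v_0=2R$ and $u_j(x,y)+v_j\ge0$ for all $j\ge1$. Then*

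$$
x\in B(G+vh_x^T).
$$

**Proof** Among the points of weight $w$ that are feasible for $G'$, take an optimal one, and let $\hat x$ be its binary part, breaking ties lexicographically. Put

$$
B(G')=\{x:\ |x|=w,\ |\hat x\setminus x|<d\}.
$$

If there is no such feasible point, let $B(G')$ be empty. Equal weights imply $|x\setminus\hat x|=|\hat x\setminus x|$, which gives the size bound.

Now let $G'=G+vh_x^T$. Since $h_x^Tx=-1$, the point $(x,y)$ is feasible for $G'$, and its objective value has fallen by $2R$. Hence $\hat x$ exists. Suppose that $|\hat x\setminus x|\ge d$. Then

$$
h_x^T\hat x=\frac{|\hat x\setminus x|}{d}-\frac{|\hat x\cap x|}{w}\ge0,
$$

so the translation has decreased no row value at $\hat x$. The point defining $\hat x$ was therefore feasible for $G$. It follows that the optimal value $z^*$ for $G$ is finite, and that this point has value at least $z^*$ for $G'$. But $(x,y)$ has value at most $z^*-R$ for $G'$, a contradiction. ■

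We also need the effect of a translation on probability. The ratio of the Gaussian densities at $G$ and $G+vh^T$ is $\exp(v^TGh+\|v\|^2\|h\|^2/2)$. Let $\mathcal A$ be a measurable set of matrices whose rows indexed by the support of $v$ form a submatrix of norm at most $\lambda$. If $\|v\|\|h\|\le t$, then

$$
\Pr(G\in\mathcal A)\le e^{\lambda t+t^2/2}\,\Pr(G\in\mathcal A+vh^T).
\tag{4}
$$

Our first count allows continuous variables.

**Lemma 5** *Assume (2) and $m\le n$, and put $R=K^{5/2}/n^{3/2}$. With probability at least $1-e^{-2K}$, there are at most $e^{55K\ell}$ $R$-contenders.*

**Proof** At most $e^{K\ell}$ vectors have weight below $K$. Fix $w\ge K$, and put $d=K$ and $s=R/\sqrt K$. Let $\mathcal V$ consist of the vectors with $v_0=2R$ and $v_j=s(1+a_j)$ for $j\ge1$, where the $a_j$ are nonnegative integers with $\sum_ja_j^2\le K$. Then

$$
|\mathcal V|\le\binom{m+K}K\le e^{K\ell}.
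$$

Every witness satisfies the hypothesis of Lemma 4 for some $v\in\mathcal V$: take $a_j=\lfloor u_j^-/s\rfloor$.

For $v\in\mathcal V$, we have $\|v\|\le3R+s\sqrt m\le4K^2/n$. Also $\|h_x\|\le\sqrt{2n}/K$, so $\|v\|\|h_x\|\le6K/\sqrt n$.

Let $\mathcal A_{x,v}$ be the set of matrices with $\|G\|\le5\sqrt n$ for which $x$ and $v$ satisfy the hypothesis of Lemma 4. By (4) and that lemma,

$$
\sum_x\Pr(\mathcal A_{x,v})\le e^{48K}\sum_x\Pr(x\in B(G))\le e^{48K+2K\ell}.
$$

Sum over $v$ and $w$ and apply Markov's inequality. Since $\Pr(\|G\|>5\sqrt n)\le e^{-3n}$, the number of contenders of weight at least $K$ exceeds $e^{51K+3K\ell}$ with probability at most $ne^{-3K}+e^{-3n}\le e^{-2K}$. ■

### 4.2 Nearly Active Constraints

The preceding proof translates every row. For pure problems we can translate only the nearly active rows. The difficulty is that their identities must then be recovered from the translated matrix. We compensate for this by repairing each such row in many different ways.

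Assume throughout this subsection that the problem is pure. Let $Q=4096$, let $\Lambda$ be a sufficiently large absolute constant, and define

$$
k_i=Q^{2i}K,\qquad S_i=\frac{k_i^{3/2}}{\Lambda n\ell^{3/2}},\qquad R=S_0\sqrt K=\frac{K^2}{\Lambda n\ell^{3/2}} .
\tag{5}
$$

Thus $S_{i+1}=Q^3S_i$, whereas $k_{i+1}=Q^2k_i$. Let

$$
\nu_i(x)=|\{j\ge1:u_j(x)<S_i\}|.
$$

This count includes the violated constraints.

Put $\psi(w)=w\ln(en/w)$ and $\psi(0)=0$. This function increases on $[0,n]$, and elementary maximization gives

$$
\psi(w)\le n,\qquad\psi(w)^{3/2}\le2n\sqrt w,\qquad\psi(w)^2\le2nw.
\tag{6}
$$

Call a weight $w$, and any vector of that weight, *light* if $\psi(w)\le K$ and *heavy* otherwise. There are at most $e^K$ light vectors. For a heavy weight, let $I=I(w)$ be the least index with $k_I\ge30\psi(w)$. Then $I\ge1$ and $k_I\le30Q^2\psi(w)$.

The next lemma controls the largest scale.

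**Lemma 6** *For a heavy weight $w$, the probability that some $R$-contender of weight $w$ has $\nu_I(x)\ge k_I$ is at most $e^{-3K}$.*

**Proof** Fix $x\in X$ of weight $w$. Its slacks are independent Gaussians of variance $w$. By (5) and (6), the number $a=S_I/\sqrt w$ is at most $1/(8\sqrt\ell)$ if $\Lambda$ is large. Put

$$
p_j=\Pr(-S_I\le u_j<S_I),\qquad q_j=\Pr(u_j<-S_I).
$$

For some $\theta$ and a standard Gaussian $\zeta$, these probabilities equal $\Pr(\theta<\zeta\le\theta+2a)$ and $\Pr(\zeta>\theta+2a)$.

If $\theta\ge\sqrt{2\ell}$, then $p_j\le e^{-\ell}\le K/m$. Otherwise, for $t\le\theta+2a$, the ratio of the Gaussian densities at $t$ and $t+2a$ is at most $\exp(2a\sqrt{2\ell}+6a^2)\le2$. In both cases,

$$
p_j\le2q_j+K/m.
$$

Let $U$ count the slacks in $[-S_I,S_I)$, and let $V$ count those below $-S_I$. By independence,

$$
\mathbb E\big[(5/4)^U2^{-V}\big]=\prod_j\big(1+p_j/4-q_j/2\big)\le e^{K/4}.
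$$

A contender has $V\le R^2/S_I^2\le K$. Markov's inequality gives

$$
\Pr(U+V\ge k_I,\ V\le K)\le e^{K/4}2^K(5/4)^{K-k_I}\le e^{2K-k_I/5}.
$$

There are at most $e^{\psi(w)}$ choices of $x$. Since $k_I\ge30\psi(w)$ and $\psi(w)>K$, the union bound completes the proof. ■

Let $\mathcal G$ be the event that every submatrix consisting of at most $30Q^2n$ rows of $G$ has norm at most $C_1\sqrt{n\ell}$. It suffices to check the largest such submatrices, of which there are at most $e^{30Q^2n\ell}$. Hence, for an absolute constant $C_1$ that does not depend on $\Lambda$,

$$
\Pr(\mathcal G)\ge1-e^{-3n}.
\tag{7}
$$

The following lemma is the central step.

**Lemma 7** *Fix a heavy weight $w$, an index $0\le i<I(w)$ and an integer $0\le k<k_{i+1}$. Let $Z_{w,i,k}$ count the $R$-contenders of weight $w$ with $\nu_i(x)=k$ and $\nu_{i+1}(x)<k_{i+1}$. Then*

$$
\mathbb E[Z_{w,i,k}\mathbf 1_{\mathcal G}]\le e^{2k_i}\,Q^{-3k}\binom{k_{i+1}}k\,2^{2k+\sqrt{kK}} .
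\tag{8}
$$

**Proof** Take $d=k_i/(8\ell)$ in Lemma 4. Then $|B(G')|\le e^{k_i}$. For $d\le n$, this follows from

$$
2d\ln(en/d)\le\frac{k_i}{4\ell}\big(\ell+\ln(8\ell)\big)\le k_i.
$$

For $d>n$, it follows from $k_i>8n$.

*Repairs.* For a counted vector $x$, let $J=\{j\ge1:u_j(x)<S_i\}$, so that $|J|=k$. Call $v$ a *repair* if:

- $v_0=2R$;
- $v_j=0$ for $j\ge1$ outside $J$;
- for $j\in J$, the entry $v_j$ is an integer multiple of $S_i$ and $u_j+v_j\in[0,S_{i+1})$.

There are exactly $Q^{3k}$ repairs. They are nonnegative, because $v_j\ge-u_j>-S_i$ on $J$.

Let $\mathcal A_{x,v}$ be the set of $G\in\mathcal G$ for which $x$ is counted and $v$ is a repair. Summing over the countably many pairs gives

$$
\sum_{x,v}\Pr(\mathcal A_{x,v})=Q^{3k}\,\mathbb E[Z_{w,i,k}\mathbf 1_{\mathcal G}].
\tag{9}
$$

*Cost of a repair.* Since $v_j\le S_{i+1}+u_j^-$ on $J$,

$$
\|v\|\le3R+S_{i+1}\sqrt k\le4Q^4S_i\sqrt{k_i}.
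$$

Since $k_i<30\psi(w)$, we have $d\le4\psi(w)$, and (6) gives $d^2\le32nw$. By (3), $\|h_x\|\le6\sqrt n/d$. Therefore

$$
\|v\|\|h_x\|\le t:=\frac{192\,Q^4k_i}{\Lambda\sqrt{n\ell}} .
$$

The support of $v$ has at most $k+1\le30Q^2n$ elements, so (4) applies with $\lambda=C_1\sqrt{n\ell}$. As $k_i\le30n$, a large enough absolute $\Lambda$ makes $\lambda t+t^2/2\le k_i$. Thus

$$
\Pr(\mathcal A_{x,v})\le e^{k_i}\Pr(G\in\mathcal A_{x,v}+vh_x^T).
\tag{10}
$$

*Inverting a repair.* Fix a matrix $G'$. We count the pairs $(x,v)$ with $G'\in\mathcal A_{x,v}+vh_x^T$. By Lemma 4, there are at most $e^{k_i}$ choices of $x$. Given $x$, the matrix $G'$ determines the repaired slacks $u'_j=u_j+v_j$. By construction,

$$
\{j:u'_j<S_{i+1}\}=\{j:u_j<S_{i+1}\}.
$$

This set is therefore known. It has fewer than $k_{i+1}$ elements and contains $J$, leaving at most $\binom{k_{i+1}}k$ choices of $J$.

For $j\in J$, put $a_j=-\lfloor u_j/S_i\rfloor$. These nonnegative integers determine the repair, since $v_j=S_i(\lfloor u'_j/S_i\rfloor+a_j)$. By the Cauchy–Schwarz inequality,

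$$
\sum_{j\in J}a_j\le k+\frac{R\sqrt k}{S_i}\le k+\sqrt{kK}.
$$

There are at most $2^{2k+\sqrt{kK}}$ such integer vectors.

Consequently each $G'$ lies in at most $e^{k_i}\binom{k_{i+1}}k2^{2k+\sqrt{kK}}$ of the translated sets. Summing (10) and using (9) proves (8). ■

**Theorem 8** *Consider a pure problem with $\sigma=1$. Assume (2), and define $S_0$ and $R$ by (5). With probability at least $1-e^{-2K}$, both of the following hold.*

1. *At most $e^{9K}$ binary vectors are light or are $R$-contenders.*
2. *Every heavy $R$-contender has fewer than $K$ constraints with slack below $S_0$.*

**Proof** If $k_i\le k<k_{i+1}$, then $\binom{k_{i+1}}k\le(eQ^2)^k$, and (8) gives

$$
\mathbb E[Z_{w,i,k}\mathbf 1_{\mathcal G}]\le(8e^3/Q)^k\le e^{-3k}.
$$

Each $k\ge K$ belongs to just one such range. The probability that $\mathcal G$ holds and one of these counts is nonzero is therefore at most $n\sum_{k\ge K}e^{-3k}\le2ne^{-3K}$.

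Suppose that these counts all vanish and that none of the events in Lemma 6 occurs. Then every heavy contender satisfies $\nu_i(x)<k_i$ for all $0\le i\le I(|x|)$. Otherwise, the largest index violating this inequality would be less than $I(|x|)$, and $x$ would contribute to one of the vanishing counts. This proves the second assertion. It also shows that every heavy contender is counted by some $Z_{w,0,k}$ with $k<K$.

For these remaining counts, (8) gives

$$
\sum_{k<K}\mathbb E[Z_{w,0,k}\mathbf 1_{\mathcal G}]\le e^{2K}8^K(1+Q^{-3})^{k_1}\le e^{5K}.
$$

The probability that $\mathcal G$ holds and their sum over all heavy weights exceeds $e^{8K}$ is at most $ne^{-3K}$. Adding the light vectors gives the first assertion. Including (7) and Lemma 6, the total exceptional probability is at most $5ne^{-3K}\le e^{-2K}$. ■

### 4.3 Performance Bounds

We now return to repeated problems. The optimum of a test instance need not be a contender for the nominal problem, since a small variation can increase the optimal value sharply. We instead compare it with another repetition whose optimal value is at least as large.

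**Lemma 9** *Associate a set $\mathcal L(P)$ of binary vectors with every instance $P$. Let $P,P'$ be two repetitions with the same $G$. Suppose that, with probability at least $1-\varepsilon$, both of the following hold:*

- *$|\mathcal L(P')|\le M$;*
- *if $P$ is feasible and $z^*(P)\le z^*(P')$, then $x^*(P)\in\mathcal L(P')$.*

*Then, for every integer $r\ge1$, the library algorithm fails with probability at most*

$$
\frac1{r+1}+r\varepsilon+\frac{rM}N .
$$

**Proof** For the analysis only, draw $r$ additional repetitions. By exchangeability, the test instance has a strictly larger optimal value than all of them with probability at most $1/(r+1)$.

Let $\mathcal U$ be the union of those of their sets that have size at most $M$. Except with probability $1/(r+1)+r\varepsilon$, the test instance is infeasible or has its optimum in $\mathcal U$.

Condition on $G$ and the additional repetitions. Let $p_x$ be the probability that a fresh repetition is feasible with optimum $x$. The probability that the test optimum lies in $\mathcal U$ and was not stored is

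$$
\sum_{x\in\mathcal U}p_x(1-p_x)^N\le|\mathcal U|/N\le rM/N.
$$

If it was stored, inference returns an optimal solution. ■

**Theorem 10** *There is an absolute constant $C$ with the following property. Consider a repeated problem as in Definition 1. Let $0<\rho\le1$ and $0<\eta<1$, and put*

$$
L=\ln\frac{e(m+n)}{\rho n}.
$$

*The library algorithm fails with probability at most $\eta$ in each of the following cases.*

*(a) The problem is pure, the variation is $\rho$-bounded, and*

$$\ln N\ge C\big(\rho^{1/2}L^{3/4}n+\ln(n/\eta)\big).$$

*(b) The problem is pure, the variation is $\rho$-Gaussian, and*

$$\ln N\ge C\big(\rho^{2/3}L^{4/3}n+\ln(n/\eta)\big).$$

*(c) Continuous variables are allowed, $m\le n$, the variation is $\rho$-bounded, and*

$$\ln N\ge CL\big(\rho^{2/5}n+\ln(n/\eta)\big).$$

**Proof** Let $\alpha$ equal $\rho^{1/2}L^{3/4}$, $\rho^{2/3}L^{4/3}$ and $\rho^{2/5}$ in the three cases. For a sufficiently large absolute constant $C_2$, put

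$$
K=\lceil C_2\alpha n+\ln(9n/\eta)\rceil,\qquad\ell=L.
$$

Let $M=e^{9K}$ in cases (a) and (b), and $M=e^{55K\ell}$ in case (c). If $C$ is large, then $N\ge Me^{2K}$.

If $K>n$, the last calculation in Lemma 9, applied to all binary vectors, bounds the failure probability by $2^n/N\le\eta$. Assume that $K\le n$. Then (2) holds, since $K\ge\rho n$.

It suffices to verify the hypothesis of Lemma 9 with $\varepsilon=3e^{-2K}$. Taking $r=\lceil e^K\rceil$ then bounds the failure probability by $9e^{-K}\le\eta$. Lemma 5 and Theorem 8 apply to each repetition after conditioning on its variation, which is independent of $G$.

*Cases (a) and (c).* Take $R$ from (5) in case (a) and from Lemma 5 in case (c). In both cases, the choice of $K$ gives $R\ge2\rho n$. Let $\mathcal L(P')$ be the set of $R$-contenders of $P'$. Its size is at most $M$ with probability at least $1-e^{-2K}$.

At every point, the row values of $P$ and $P'$ differ by a vector of norm at most $2\rho n$. Hence, if $z^*(P)\le z^*(P')$, any optimal solution of $P$ witnesses an $R$-contender of $P'$.

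*Case (b).* Take $R$ from (5), and let $\mathcal L(P')$ contain the light vectors and the $R$-contenders of $P'$. If $P$ is feasible, put $x=x^*(P)$ and $D=\Delta'(x)-\Delta(x)$. Appendix A shows that, except with probability $e^{-2K}$,

$$
\Big\|\big(|D|-6\rho\sqrt{n\ell}\,\big)^+\Big\|\le C_3\rho\sqrt{nK},
\tag{11}
$$

where $|D|$ is the coordinatewise absolute value and $C_3$ is absolute. Our choice of $K$ gives $S_0\ge C_2^{3/2}\Lambda^{-1}\rho\sqrt{n\ell}$. For large $C_2$, (11) therefore implies

$$
\|(|D|-S_0/2)^+\|\le R/2.
\tag{12}
$$

Suppose that (12) holds, that $P'$ satisfies the first assertion of Theorem 8, and that $P$ satisfies the second. These conditions fail with probability at most $3e^{-2K}$.

If $x$ is light, it belongs to $\mathcal L(P')$. Otherwise its slacks in $P$ are nonnegative, and fewer than $K$ of them are below $S_0$. Its violation of constraint $j$ in $P'$ is at most

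$$
(|D_j|-S_0/2)^++\frac{S_0}2\,\mathbf 1\{u_j(x)<S_0\}.
$$

The vector of violations thus has norm at most $R/2+S_0\sqrt K/2=R$. Also $D_0\le S_0/2+R/2\le R$. If $z^*(P)\le z^*(P')$, then $x$ is an $R$-contender of $P'$, as required. ■

## 5. Lower Bounds

We now test the guarantee against worst-case families. A *candidate list* is any set of binary vectors chosen before the test variation is drawn. It may depend on $G$, on the distribution of the variations and on unlimited training data. For example, it may consist of stored solutions together with their Hamming neighborhoods.

### 5.1 Optimality of the Exponents

**Theorem 11** *There is an absolute constant $c>0$ such that, for each fixed $0<\rho\le1/2$ and $n\to\infty$, there are pure repeated problems with $m\le n$ whose test instances are feasible with probability $1-o(1)$ and which have the following properties.*

*(a) For one family, the variation is $\rho$-bounded and changes only the right-hand side. Every candidate list of size at most $\exp(c\rho^{1/2}n/\ln(1/\rho))$ contains the test optimum with probability $o(1)$.*

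*(b) For another family, the variation is $\rho$-Gaussian. The same conclusion holds for lists of size at most $\exp(c\rho^{2/3}n/\ln^{4/3}(1/\rho))$.*

*Both families have polynomial-size linear formulations using auxiliary variables that are determined by $x$ and whose coefficients are unperturbed.*

**Proof** Take $\sigma=1$ and $X=\{0,1\}^n$. For a small absolute constant $c_0$, let

$$
m=\Big\lfloor\frac{c_0\rho^{1/2}n}{\ln(1/\rho)}\Big\rfloor\ \text{ in (a)},\qquad m=\Big\lfloor\frac{c_0\rho^{2/3}n}{\ln^{4/3}(1/\rho)}\Big\rfloor\ \text{ in (b)}.
$$

In (a), let $\Delta_0=0$, and let $\Delta_1,\dots,\Delta_m$ be independent constants, uniform on $[-\rho n/\sqrt m,\rho n/\sqrt m]$.

*Construction.* Write $r_j(x)=g_j^Tx+\Delta_j(x)$ for $1\le j\le m$. With probability $1-o(1)$, we have $\|r(x)\|\le Cn$ for all $x$. Put

$$
\omega=m^{3/2}/n,\qquad t_j(x)=\lceil r_j(x)/\omega\rceil.
$$

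On this event, $\sum_j|t_j(x)|\le Cm(n/m)^2$.

A signed integer $t$ has a self-delimiting code with at most $2\log_2(1+|t|)+2$ bits (Elias, 1975). By concavity, all integer vectors obeying the preceding bound can be encoded with a common padded length $p$, where $m\le p\le Cm\ln(n/m)$. Let $\mathrm{dec}:\{0,1\}^p\to\mathbb Z^m$ be the decoding map, with value zero on malformed strings.

Choose a uniformly random affine map $H:\mathbb F_2^n\to\mathbb F_2^p$. Put $\kappa(x)=\omega\,\mathrm{dec}(H(x))$, and define

$$
f_j(x)=-\kappa_j(x)\quad(1\le j\le m),\qquad f_0(x)=\frac1{\sqrt m}\sum_{j=1}^m\kappa_j(x).
$$

Thus $x$ selects a capacity for each row and pays for the total capacity. The integer vector $\mathrm{dec}(H(x))$ has a polynomial-size Boolean circuit. Writing its gates as linear constraints gives the stated formulation.

Since $u_j=\kappa_j-r_j$, the objective of an instance is

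$$
F_0(x)=\gamma^Tx+\frac1{\sqrt m}\sum_{j=1}^mu_j(x)+\text{constant}.
\tag{13}
$$

Here $\gamma$ is independent of $H$ and has independent centered Gaussian entries with a common variance between 2 and 4.

*The optimum has little slack.* For small $c_0$, with probability $1-o(1)$ at least $2p$ coordinates satisfy $|\gamma_i|\le Cp/n$. Start from the minimizer of $\gamma^Tx$ over the cube and vary $2p$ such coordinates. This gives $2^{2p}$ points whose values of $\gamma^Tx$ are within $Cp^2/n$ of the minimum.

Conditional on $G$ and $\Delta$, the events that $H(x)$ equals the code of $t(x)$ are pairwise independent over these points, and each has probability $2^{-p}$. By Chebyshev's inequality, at least one occurs with probability at least $1-2^{-p}$. That point is feasible, with all slacks below $\omega$.

Comparing the optimum with this point in (13) gives

$$
\gamma^Tx^*\le\min_x\gamma^Tx+\frac{Cp^2}n,\qquad\sum_ju_j(x^*)\le ms,\quad\text{where } s=\frac{Cm^{3/2}\ln^2(n/m)}n .
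\tag{14}
$$

The first inequality also implies $|x^*|\ge n/100$ with probability $1-o(1)$, if $c_0$ is small. Indeed, let $\tau$ be the standard deviation of $\gamma_i$. The minimum is $-(1/\sqrt{2\pi}+o(1))\tau n$, whereas any vector of weight below $n/100$ has value at least $-\|\gamma\|\sqrt n/10=-(1/10+o(1))\tau n$.

By averaging, fix $H$ so that feasibility, (14) and this weight bound hold with probability $1-o(1)$ over $G$ and $\Delta$.

*A fixed candidate rarely has so little slack.* Fix $G$ and a vector $x$ of weight at least $n/100$. Its slacks are independent. Their densities are at most $\varphi$, where $\varphi=\sqrt m/(2\rho n)$ in (a) and $\varphi=C/(\rho\sqrt n)$ in (b). The volume formula for a simplex gives

$$
\Pr\Big(u(x)\ge0,\ \sum_ju_j(x)\le ms\Big)\le\frac{(\varphi ms)^m}{m!}\le(e\varphi s)^m\le e^{-m}.
$$

The last inequality follows in both cases from the choice of $m$, once $c_0$ is small enough. A list of at most $e^{m/2}$ vectors therefore contains the optimum with probability at most $e^{-m/2}+o(1)$. ■

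### 5.2 Columnwise Similarity

Banerjee and Roy (2015) compare corresponding columns $a,a'$ of two constraint matrices through the condition

$$
\|a-a'\|\le\xi(\|a\|+\|a'\|).
\tag{15}
$$

This condition cannot replace Definition 2, even after smoothing.

**Proposition 12** *For every fixed $0<\xi\le1$ and even $n\to\infty$, there is a pure linear repeated problem with $m=n$ and $\sigma=1$, whose objective and right-hand side do not vary, with the following properties. With probability $1-o(1)$, all its instances pairwise satisfy (15) and the test instance is feasible. Any candidate list that contains a feasible test solution with probability at least $1/2$ must be allowed $2^{n-o(n)}$ entries.*

**Proof** Let $X=\{x:|x|=n/2\}$ and $\beta=2\sqrt{n\ln n}$. Each repetition draws $z\in X$ uniformly and imposes

$$
\big(\mathbf 1+g_j+\xi(\mathbf 1-z)\big)^Tx\le n/2+\beta\qquad(1\le j\le n).
$$

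Corresponding columns of two instances differ by at most $\xi\sqrt n$. With probability $1-o(1)$, all $2n$ possible columns have norm at least $\sqrt n$, so (15) holds. The Gaussian tail bound shows that $z$ is feasible with probability $1-o(1)$.

Let $\bar g$ be the average of $g_1,\dots,g_n$. With probability $1-o(1)$, we have $\sum_i|\bar g_i|\le\sqrt n$. Averaging the constraints then shows that every feasible $x$ satisfies $\xi|x\setminus z|\le\beta+\sqrt n=o(n)$. A fixed $x$ meets this condition for only a $2^{-n+o(n)}$ fraction of the choices of $z$. ■

## 6. Conclusions

In the smoothed model, a library of past solutions recovers the exact optimum of a repeated binary program with high probability, even when the objective and all coefficients of the perturbed inequalities vary. For pure problems, the exponential rate of the required library is $\rho^{1/2}$ under bounded variations and $\rho^{2/3}$ under Gaussian variations, up to logarithmic factors. The number of varying constraints enters only through those factors.

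Several questions remain. With continuous variables and $m\le n$, the correct power of $\rho$ lies between $2/5$ and $1/2$. Our translation needs noise on every binary coefficient of a varying row, so perturbations that preserve sparsity require another argument. Finally, the lower bounds concern candidate lists, and a learned model that constructs candidates after seeing the test data might be smaller.

## Appendix A.

We prove (11). Let $\zeta\in\mathbb R^{m+1}$ have independent centered Gaussian entries with standard deviations at most $a$. For a standard Gaussian $g$ and $\lambda\ge0$, integrating the bound $\Pr(|g|>t)\le e^{-t^2/2}$ gives

$$
\mathbb E\big[((|g|-\lambda)^+)^2\big]\le2e^{-\lambda^2/2}.
$$

By (2), it follows that $\mathbb E\|(|\zeta|-a\sqrt{2\ell})^+\|^2\le2a^2K$. Gaussian concentration now yields

$$
\Pr\Big(\big\|(|\zeta|-a\sqrt{2\ell})^+\big\|>a(\sqrt{2K}+t)\Big)\le e^{-t^2/2}.
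\tag{16}
$$

Write the two variations as $\rho(Ex-b)$ and $\rho(E'x-b')$, and put $W=G+\rho E$. Gaussian regression gives

$$
\rho E=\theta W+V,\qquad\theta=\frac{\rho^2}{1+\rho^2},
$$

where $V$ is independent of $(W,b)$ and has independent centered Gaussian entries of variance at most $\rho^2$. The vector $x=x^*(P)$ is a function of $(W,b)$; set it to zero if $P$ is infeasible. We have

$$
D=(\rho E'-V)x+\rho(b-b')-\theta Wx.
$$

Conditional on $(W,b)$, the first term has independent centered Gaussian entries with standard deviations at most $\rho\sqrt{2n}$. The second term has the same property unconditionally. Apply (16) to each, with $a=\rho\sqrt{2n}$ and $t=\sqrt{6K}$.

For the third term, apply (16) to every fixed binary vector, with $a=\rho^2\sqrt{2n}$ and $t=\sqrt{8n}$. The union bound costs at most $2^ne^{-4n}\le e^{-3K}$. The resulting norm bound is $O(\rho^2n)$, which is $O(\rho\sqrt{nK})$ because $K\ge\rho^2n$.

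The three thresholds sum to at most $6\rho\sqrt{n\ell}$. The triangle inequality proves (11), with exceptional probability at most $3e^{-3K}\le e^{-2K}$. ■
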